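# Saturation of Low-Rank Training in Two-Layer Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2026) observed that gradient descent (GD) makes nearly low-rank updates to MLPs with smooth activations. We ask whether a smoother activation gives a lower rank. We answer this for their two-layer model, which has whitened inputs, a small orthogonal initialization and $K$ outputs. Over any bounded training horizon, the worst-case rank needed to approximate the update to relative error $\delta$ is $\delta^{-2K/3+o(1)}$ for each of ELU, GELU, SiLU and tanh. No nonlinear activation in the model has a smaller exponent. The analytic activation $\sin$ needs rank $\delta^{-K+o(1)}$, and is therefore strictly worse than ELU. The upper bounds are attained by a subspace chosen before the data are seen. The lower bounds hold against every subspace, after only three GD steps.

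## 1 Introduction

Low-rank training methods confine the update of a weight matrix to a small subspace. For deep linear networks this can be lossless, because GD moves each layer only inside a subspace fixed at initialization (Yaras et al., 2024). Xu et al. (2026) found an approximate version of this behavior in MLPs with ELU, GELU and SiLU activations, and a much weaker one with ReLU. For two-layer networks, they bounded the part of each GD step that lies outside a fixed block of rank $2K$. Their bound involves the singular values and subspaces of the gradient along the trajectory, so it does not by itself determine the rank of the update.

These three activations are not equally smooth. GELU and SiLU are real analytic, while the second derivative of ELU jumps at zero. Analytic kernels have singular values that decay faster than any power, so one might expect GELU updates to be far more compressible than ELU updates. **Does a smoother activation give a lower rank?** We show that, uniformly over data and width, the benefit of smoothness stops at ELU.

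| Activation | Worst-case rank for relative error $\delta$ |
|---|---|
| Linear | at most $K$ |
| ELU, GELU, SiLU, tanh | $\delta^{-2K/3+o(1)}$ |
| Sine | $\delta^{-K+o(1)}$ |
| ReLU, and some activations with Hölder derivative | unbounded |

> **Contributions**
>
> - **A sharp rank exponent (Section 3).** When the activation's second derivative has bounded variation, the worst-case rank-$r$ error is $r^{-3/(2K)+o(1)}$. No assumption on the spectrum of the gradients is needed.
> - **Beyond a frozen second layer (Section 4).** The upper bound persists when both layers are trained, and under cross-entropy loss.
> - **A rate-optimal parameterization (Section 5).** A low-rank adapter whose left factor is computed from the second layer alone tracks full GD with this exponent.

**Related work.** Earlier low-rank results for nonlinear networks mostly concern the first few steps or structured data. Our proofs draw on geometric partitions and ridge function approximation. Section 6 gives details and credits.

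## 2 Problem Setup

**Notation.** For matrices, $\|\cdot\|_1$ is the largest column $\ell_1$ norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The entrywise product is $\odot$, and scalar functions act entrywise. The constants $c,C>0$ may change between lines.

**Data.** The inputs $X\in\mathbb R^{d\times N}$ satisfy $XX^\top=I_d$. The labels are $Y\in\mathbb R^{K\times N}$.

**Network architecture.** The network is $W_2\phi(W_1X)$, where $W_1\in\mathbb R^{m\times d}$ with $m\ge d$, and $W_2\in\mathbb R^{K\times m}$ is fixed and has full row rank.

**Training.** We start from $W_1(0)^\top W_1(0)=\epsilon^2I_d$ and run GD on the squared loss:
$$
W_1(t+1)=W_1(t)-\eta\big(W_2^\top\Delta(t)\odot\phi'(W_1(t)X)\big)X^\top,\qquad \Delta(t)=W_2\phi(W_1(t)X)-Y. \tag{1}
$$
A run of $t$ steps *has horizon $T$* if, for some $M>0$,
$$
\max_{\tau<t}\|\Delta(\tau)\|_{\max}\le M\qquad\text{and}\qquad \eta\,t\,M\|W_2\|_1\le T.
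$$
Let $w_j(t)$ be the $j$-th row of $W_1(t)$. We compare the rank-$r$ error per neuron with the largest displacement of a neuron:
$$
\operatorname{err}_r(t)=\frac1{\sqrt m}\min_{\operatorname{rank}A\le r}\|W_1(t)-W_1(0)-A\|_F,\qquad D(t)=\max_{\tau\le t,\ j\le m}\|w_j(\tau)-w_j(0)\|_2 .
$$
We always have $\operatorname{err}_r(t)\le D(t)$.

### 2.1 Case Study: A Continuous Derivative Is Not Enough

If $\phi$ is linear, the columns of the update lie in the range of $W_2^\top$, so $\operatorname{err}_K=0$.

Now take $0\le\gamma<1$, $\phi(0)=0$ and $\phi'(u)=\frac12(1+\operatorname{sgn}(u)\min\{|u|,1\}^\gamma)$. The case $\gamma=0$ is ReLU. Let $m=d$ be a power of two and let $H$ be a Hadamard matrix. Set $X=[I,-I]/\sqrt2$ and $W_1(0)=\epsilon H/\sqrt m$, and give every sample the label $e_1$. Take $W_2=\alpha A$ and $\eta=h/\alpha$, where $\|A\|_{\max}=1$ and the first row of $A$ consists of ones.

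As $\alpha\to0$, the iterates converge to $\sqrt2z_\tau H$, where $z_0>0$ and
$$
z_{\tau+1}=z_\tau+\tfrac h2\min\{z_\tau,1\}^\gamma .
$$
With $ht=T/(2K)$ and $M=2$, the run has horizon $T$ for small $\alpha$. Since $\int_0^1u^{-\gamma}du<\infty$, taking $h$ small makes $z_t-z_0$ exceed a constant independent of $\epsilon$. The limiting update is a multiple of $H$, so $\operatorname{err}_r/D\to\sqrt{1-r/m}$, however small the initialization. We therefore focus on activations with a Lipschitz derivative.

## 3 Analysis of the Rank Exponent

### 3.1 Definitions and Assumptions

**Definition 3.1 (Worst-case relative error).** Fix $K\ge1$ and $T>0$. Let
$$
\mathcal E_\phi(r)=\lim_{\nu\downarrow0}\ \sup\ \frac{\operatorname{err}_r(t)}{D(t)},
$$
where the supremum is over all runs (1), of any size, that have horizon $T$ and satisfy $0<\epsilon\le\nu D(t)$.

The nonlinear activations of Section 2.1 have $\mathcal E_\phi(r)=1$ for every $r$.

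**Assumption 3.2 (Activation).** The function $\phi$ is nonlinear, $\phi(0)=0$, $\phi'(0)\ne0$, $|\phi'|\le\beta$, and $\phi'$ is $\mu$-Lipschitz.

- **Relation to Xu et al.** Apart from nonlinearity, these conditions are also used in their theorem, as is the residual bound $M$. They require $\eta\le1/\gamma_L$, where $\gamma_L=\mu M\|W_2\|_1+\beta^2\|W_2\|_{\rm op}^2$.
- **The horizon.** If $M$ and the entries of $W_2$ are of order one, then $1/\gamma_L$ is of order $1/m$. Horizon $T$ then allows on the order of $Tm$ steps of that size.
- **Tame activations.** We call $\phi$ *tame* if $\phi''$ has bounded variation. ELU, GELU, SiLU and tanh are tame. The sine is not.

### 3.2 Main Results

> **Theorem 3.3 (Upper bound).** Let Assumption 3.2 hold. Let $0<s<1$, or let $0<s<3/2$ if $\phi$ is tame. For every $W_2$ and $1\le r\le m$, there is $U\in\mathbb R^{m\times r}$ with orthonormal columns, depending only on $W_2$, $r$ and $s$, such that every run with this $W_2$ and horizon $T$ satisfies
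> $$
> \frac1{\sqrt m}\big\|(I-UU^\top)(W_1(t)-W_1(0))\big\|_F\le C\big(r^{-s/K}D(t)+\epsilon\big).
> $$
> The constant $C$ depends only on $\phi,K,T,s$.

> **Theorem 3.4 (Lower bound).** Let Assumption 3.2 hold. Let $s>3/2$, or let $s>1$ if $\phi'$ is periodic. There are $c,h>0$, depending only on $\phi,K,T,s$, such that for every $r\ge1$ there are $\alpha\in(0,1]$ and a whitened dataset with the following properties.
>
> The dataset has $d>2K$, $\|Y\|_{\max}=1$ and $\operatorname{rank}(YX^\top)=K$. Let $a_1,a_2,\dots$ be independent and uniform on $[-1,1]^K$, and put $W_2=\frac\alpha m[a_1\cdots a_m]$ and $\eta=hm/\alpha$. Almost surely, for all large $m$ and every initialization with $\epsilon\le1$, the three-step run has horizon $T$ with $M=2$, satisfies $\eta\le1/\gamma_L$, and has
> $$
> \operatorname{err}_r(3)\ge c\,r^{-s/K}\sqrt N\ge\frac{c}{\beta T}\,r^{-s/K}D(3).
> $$
> If $\phi$ is bounded or is not odd, then $\alpha$ can be chosen independently of $r$.

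The first lower bound is uniform as $\epsilon\to0$, and $D(3)\ge\operatorname{err}_r(3)$. These runs are therefore admitted in Definition 3.1, and the two theorems give the following.

> **Corollary 3.5 (Saturation).** Under Assumption 3.2, as $r\to\infty$,
> $$
> r^{-3/(2K)-o(1)}\le\mathcal E_\phi(r)\le r^{-1/K+o(1)}.
> $$
> If $\phi$ is tame, then $\mathcal E_\phi(r)=r^{-3/(2K)+o(1)}$. If $\phi'$ is periodic, then $\mathcal E_\phi(r)=r^{-1/K+o(1)}$.

**Discussion.** Bounded variation of $\phi''$ already gives the best possible exponent. Further derivatives cannot improve it, and analyticity does not compensate for persistent oscillation. In both cases of Corollary 3.5, choosing the subspace with knowledge of the whole trajectory gives the same exponent as choosing it from $W_2$.

Taking $r=2K$ in Theorem 3.4 also shows that the update outside the block of Xu et al. need not vanish as $\epsilon\to0$, even relative to $D(t)$.

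**Proof sketch.** For small $\epsilon$, a neuron's pre-activations are nearly a function of its $K$ output weights. We approximate this function by piecewise affine functions on a tree of partitions. Splitting a cell into about $B^K$ parts reduces the oscillation of an affine function by a factor $B$, and any kink meets parts holding only a fraction $1/B$ of the neurons. The root-mean-square error therefore contracts by about $B^{-3/2}$. We turn this into a composition inequality that is linear in the approximation errors, so that it can be iterated over arbitrarily many GD steps.

For the lower bound, whitening allows a fraction $L^{-2}$ of the samples to have pre-activations of size $L$. Together they can write an update of size $L^{-1}$. On each such sample, even an analytic $\phi'$ changes abruptly across a slab containing a fraction $1/L$ of the neurons. About $L^K$ slabs can be distinguished, which leaves error $L^{-1}\cdot L^{-1/2}$ at rank about $L^K$. Full proofs are in Appendices A and B.

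## 4 Beyond a Frozen Second Layer and Squared Loss

**Proposition 4.1.** Suppose that $W_2$ is also trained by GD, with step size $\lambda\eta\|W_2(0)\|_1^2/N$ for some $\lambda\ge0$, and that $\epsilon\le1$. Define the horizon and $U$ using $W_2(0)$. Then Theorem 3.3 holds with $C$ also depending on $\lambda$. It also holds for any differentiable loss, with $\Delta$ the gradient of the loss in the network outputs.

The choice $\lambda=1$ gives both layers the same step size once the inputs are rescaled to unit empirical covariance and $\|W_2(0)\|_1$ is treated as an output multiplier. For cross-entropy, the bound $M=1$ holds automatically.

## 5 A Low-Rank Parameterization

Return to the setting (1), and take $U$ from Theorem 3.3. Parameterize the first layer as $\widehat W_1=W_1(0)+U\widetilde W$, and train $\widetilde W\in\mathbb R^{r\times d}$ from zero by GD with step size $\eta$.

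**Corollary 5.1.** If the full run has horizon $T$, then
$$
m^{-1/2}\|W_1(t)-\widehat W_1(t)\|_F\le Ce^{\eta\gamma_Lt}\big(r^{-s/K}D(t)+\epsilon\big).
$$

*Proof.* Let $G$ denote the gradient in (1). Changing first $\phi'$ and then the residual gives $\|G(W_1)-G(\widehat W_1)\|_F\le\gamma_L\|W_1-\widehat W_1\|_F$. This uses the residual bound only at $W_1$. Apply the discrete Grönwall inequality to
$$
W_1(t)-\widehat W_1(t)=(I-UU^\top)(W_1(t)-W_1(0))-\eta UU^\top\sum_{\tau<t}\big(G(W_1(\tau))-G(\widehat W_1(\tau))\big).\qquad\square
$$

In the mean-field scaling $\|W_2\|_1=O(M/m)$, we have $\eta\gamma_Lt=O(T)$, so the bound is dimension-free. Theorem 3.4 uses this scaling. For tame $\phi$, no rank-$r$ adapter can therefore reproduce the weights with a better exponent.

## 6 Related Work

**Low-dimensional training.** The closest work is Xu et al. (2026), which extends the linear theory of Yaras et al. (2024). Mousavi-Hosseini et al. (2023) obtain low rank from weight decay and a multi-index target. Wang et al. (2026) compress networks to polylogarithmic width under an analyticity assumption on the training map. Theorem 3.4 shows that, for the rank of the update, analytic activations give no polylogarithmic dependence on accuracy that is uniform over datasets.

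Following single neurons under a common residual is a standard mean-field device. Indexing neurons by their initial output weights appears in Abbe et al. (2022).

**Low-rank gradients.** Ba et al. (2022) and Sonthalia et al. (2025) identify the leading components of a gradient. Moniri and Hassani (2026) expand the second step in entrywise powers of the output weights, for Gaussian data and polynomial activations. These results give finer information in their regimes. Ours cover arbitrary whitened data and any number of steps within the horizon, with a matching lower bound.

**Approximation theory.** The exponent $3/(2K)$ is known for the Kolmogorov widths of ReLU ridge functions on a $K$-dimensional domain (Siegel and Xu, 2024). Bourdaud and Meyer (1991) and Oswald (1992) showed that $f\mapsto|f|$ is bounded on $H^s$ for $0<s<3/2$. Lemma A.4 is an analogue for arbitrary point sets, and saturation for smooth nonlinearities is in the spirit of Dahlberg (1979).

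We use the partition theorem of Matoušek (1992). The idea of combining small diameters with few crossings comes from Matoušek (1996). Inequality (8) adapts the ridgelet Parseval identity of Candès (1999).

## 7 Conclusion

In the two-layer model, a Lipschitz derivative gives a dimension-free rank bound, and a merely Hölder derivative need not. A second derivative of bounded variation improves the error exponent to $3/(2K)$, and no additional smoothness improves it further.

### 7.1 Limitations and Future Work

The rates are sharp only up to $o(1)$ in the exponent, and the constants grow with the horizon. The lower bound uses rare inputs with large pre-activations, so light-tailed data may allow faster decay. It also uses three steps of fixed normalized size. We do not determine the sharp exponent for gradient flow or for deeper networks.

## A Proofs of the Upper Bounds

### A.1 Notation

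Fix $a_1,\dots,a_m\in\mathbb R^K$, with repetitions allowed. For $S\subset\{1,\dots,m\}$, maxima and minima over $S$ refer to the points $a_j$ with $j\in S$. For a real affine function $p$, put
$$
\operatorname{osc}_Sp=\max_Sp-\min_Sp,\qquad \kappa_S(p)=\big(\operatorname{osc}_Sp-\min_S|p|\big)_+ .
$$
We say that $p$ *cuts* $S$ if $\min_Sp<0<\max_Sp$. We use two facts.

- **(F1)** $|\kappa_S(p)-\kappa_S(q)|\le3\max_S|p-q|$.
- **(F2)** On $S$, the function $p_+$ is uniformly within $\kappa_S(p)$ of an affine function. Indeed, if $p$ does not cut $S$, then $p_+$ equals $p$ or $0$ there. Otherwise $p_+$ is within $\frac12\operatorname{osc}_Sp\le\kappa_S(p)$ of a constant.

### A.2 Supporting Results

**Lemma A.1.** Every nonempty $S$ contains indices $j_0,\dots,j_n$, with $n\le K$, for which there are affine functions $\ell_0,\dots,\ell_n$ with the following properties on $S$: $|\ell_k|\le1$, $\sum_k\ell_k=1$, and $p=\sum_kp(a_{j_k})\ell_k$ for every affine $p$.

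*Proof.* Choose a simplex of maximal volume in the affine hull of $S$, with vertices in $S$. Its barycentric coordinates are signed ratios of volumes, so they are bounded by one on $S$. $\square$

We use the following partition theorem (Matoušek, 1992, Theorem 3.1). For integers $2\le k<n$, any $n$ points in $\mathbb R^K$ can be split into parts with sizes in $[k,2k)$ so that each hyperplane cuts at most $c_K(n/k)^{1-1/K}$ parts. We take $c_K\ge1$. For $K=1$, consecutive blocks suffice. Repeated points are handled by perturbing them and passing to a subsequence with a constant partition, since cutting is an open condition.

Given $q\ge1$, apply this with $k=\lfloor|S|/(2c_Kq)^K\rfloor$, or use singletons if $k<2$. We obtain:

$(*)$ Every $S$ splits into at most $C_Kq^K$ parts such that the parts cut by any one affine function have total size at most $|S|/q$.

**Lemma A.2.** For each integer $B\ge2$, every $S$ splits into at most $n_B:=C_KB^K\log B$ parts $S'$ such that, for every affine $p$:

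- **(a)** $\operatorname{osc}_{S'}p\le B^{-1}\operatorname{osc}_Sp$ for each part;
- **(b)** the parts cut by $p$ have total size at most $|S|/B$.

*Proof.* Take the $\ell_k$ of Lemma A.1 and set $\operatorname{wid}(S')=\sum_{k=1}^n\operatorname{osc}_{S'}\ell_k$. On $S$ we have $p=p(a_{j_0})+\sum_{k\ge1}(p(a_{j_k})-p(a_{j_0}))\ell_k$. So (a) holds whenever $\operatorname{wid}(S')\le1/B$.

Apply $(*)$ to $S_0=S$ with $q=4KB$. Integrating its conclusion for $\ell_k-u$ over $u\in[-1,1]$ and summing over $k$ gives
$$
\sum_{S'}|S'|\operatorname{wid}(S')\le 2K|S_0|/q=|S_0|/(2B).
$$
Keep the parts of width at most $1/B$. The union $S_1$ of the others has size at most $|S_0|/2$. Repeat on $S_1$ with the same $\ell_k$, and continue.

After $\lceil\log_2(2B)\rceil$ rounds, at most $|S|/(2B)$ indices remain. Split them by a grid of mesh $1/(KB)$ in the coordinates $\ell_1,\dots,\ell_n$. This adds at most $(2KB)^K$ parts, each of width at most $1/B$. The parts cut by $p$ have total size at most $\sum_i|S_i|/q+|S|/(2B)\le|S|/B$. $\square$

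**Lemma A.3.** Let $\rho=7B^{-3/2}$. For the partition of Lemma A.2 and every affine $p$,
$$
\sum_{S'}|S'|\,\kappa_{S'}(p)^2\le\rho^2|S|\,\kappa_S(p)^2 .
$$

*Proof.* Let $o=\operatorname{osc}_Sp$. We may assume that some $\kappa_{S'}(p)$ is positive. Then $\min_S|p|<o/B\le o/2$, so $\kappa_S(p)\ge o/2$.

For $\theta=2^{-k}o/B$ with $k\ge0$, consider the parts with $\kappa_{S'}(p)>0$ and $\theta/2<\operatorname{osc}_{S'}p\le\theta$. On such a part $|p|<2\theta$, so the part is cut by one of the seven functions $p-i\theta/2$, $|i|\le3$. By (b), these parts have total size at most $7|S|/B$. By (a), every contributing part occurs for some $k$. The sum is therefore at most
$$
\frac{7|S|}B\sum_{k\ge0}\frac{4^{-k}o^2}{B^2}\le\frac{112}3B^{-3}|S|\,\kappa_S(p)^2.\qquad\square
$$

Let $\mathcal P_0$ be the trivial partition of $\{1,\dots,m\}$. Obtain $\mathcal P_{l+1}$ by applying Lemma A.2 to each cell of $\mathcal P_l$. For a family $y=(y_j)_{j\le m}$ in a Euclidean space, define
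$$
e_S(y)=\min_{p\text{ affine}}\max_{j\in S}\|y_j-p(a_j)\|,\qquad e_l(y)^2=\sum_{S\in\mathcal P_l}\frac{|S|}m\,e_S(y)^2 .
$$
These are seminorms that vanish on families affine in $a_j$. They satisfy $e_l(Ay)\le\|A\|_{\rm op}e_l(y)$ for a fixed linear map $A$. In the rest of Appendix A, $\mathbb R^N$ carries the norm $\|z\|=N^{-1/2}\|z\|_2$.

**Lemma A.4 (Composition).** Let $g$ be Lipschitz, with $g'$ of bounded variation. There is $C=C(g,K,B)$ such that every family $z$ in $\mathbb R^N$ satisfies
$$
e_l(g(z))\le C\Big(\rho^l\max_j\|z_j\|+\sum_{k=0}^l\rho^{l-k}e_k(z)\Big).
$$

*Proof.* We have $g(u)=g(0)+g'(-\infty)u+\int[(u-u_0)_+-(-u_0)_+]\,dg'(u_0)$. It therefore suffices to treat $g(u)=(u-u_0)_+$, with a constant independent of $u_0$.

Let $p_S$ attain $e_S(z)$, and write $p_{S,i}$ for its coordinates. Define
$$
\mathcal K_l^2=\sum_{S\in\mathcal P_l}\frac{|S|}m\cdot\frac1N\sum_{i=1}^N\kappa_S(p_{S,i}-u_0)^2 .
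$$
Since $g$ is 1-Lipschitz, (F2) gives $e_l(g(z))\le e_l(z)+\mathcal K_l$.

By Lemma A.1 and Minkowski's inequality, every affine $q:\mathbb R^K\to\mathbb R^N$ satisfies
$$
\Big(\frac1N\sum_i\max_S|q_i|^2\Big)^{1/2}\le(K+1)\max_S\|q\|. \tag{2}
$$
If $S'$ is a child of $S$, then $\max_{S'}\|p_{S'}-p_S\|\le e_{S'}(z)+e_S(z)$. Use (F1) and (2) to replace $p_{S'}$ by $p_S$, and then apply Lemma A.3 to each $p_{S,i}-u_0$. This gives
$$
\mathcal K_{l+1}\le\rho\,\mathcal K_l+3(K+1)\big(e_l(z)+e_{l+1}(z)\big).
$$
Finally, $\kappa_S\le\operatorname{osc}_S$ and (2) give $\mathcal K_0\le2(K+1)(\max_j\|z_j\|+e_0(z))$, for every $u_0$. Unrolling the recursion proves the lemma. $\square$

### A.3 Proof of Theorem 3.3 and Proposition 4.1

Theorem 3.3 is the case $\lambda=0$.

**Normalization.** Put $P=X^\top X$, $R(\tau)=-\Delta(\tau)/M$, $h=\eta M\|W_2(0)\|_1$ and $g=\phi'-\phi'(0)$. Then $P$ is an orthogonal projection, $\|R(\tau)\|_{\max}\le1$ for $\tau<t$, and $ht\le T$. We use no other property of the loss.

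Write the $j$-th column of $W_2(\tau)/\|W_2(0)\|_1$ as $a_j+b_j(\tau)$, with $b_j(0)=0$. Thus $\|a_j\|_1\le1$. Let $z_j=X^\top w_j$ and $y_j=(z_j,b_j)$. GD reads
$$
y_j(\tau)=y_j(0)+(Z_\tau a_j,0)+h\sum_{\sigma<\tau}F_\sigma(a_j,y_j(\sigma)), \tag{3}
$$
where $Z_\tau=h\phi'(0)\sum_{\sigma<\tau}PR(\sigma)^\top$ and, with $R=R(\sigma)$,
$$
F_\sigma(a,(z,b))=\Big(P\big[\phi'(0)R^\top b+R^\top(a+b)\odot g(z)\big],\ \frac\lambda NR\,\phi(z)\Big).
$$
Let $\bar y_j=(\bar z_j,\bar b_j)$ solve (3) with the same matrices $R(\sigma)$ and with $\bar y_j(0)=0$. Set $\Gamma=\max_{\tau\le t,\,j}\|\bar y_j(\tau)\|$.

**Removing the initialization.** We have $\|F_\sigma(a_j,y)\|\le C(1+\|y\|)$, $\|Z_\tau a_j\|\le\beta T$ and $\|y_j(0)\|\le\epsilon/\sqrt N$. Grönwall's inequality gives $\Gamma\le C$ and $\|b_j\|\le C$. When $\lambda=0$, the latter needs no condition on $\epsilon$. For bounded second-layer components,
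$$
F_\sigma(a,0)=0,\qquad\|F_\sigma(a,y)-F_\sigma(a',y')\|\le C\|y-y'\|+C\|a-a'\|_1\|y\|. \tag{4}
$$
Apply Grönwall's inequality again, and note that $\|\bar b_j(\tau)\|\le C\max_{\sigma\le\tau}\|\bar z_j(\sigma)\|$. We obtain
$$
\|y_j(\tau)-\bar y_j(\tau)\|\le C\epsilon/\sqrt N,\qquad\Gamma\le C(D(t)+\epsilon)/\sqrt N. \tag{5}
$$

**Variation within a cell.** Equations (3) and (4) give $\|Z_\tau a_j\|\le C\Gamma$. Let $j,j'$ lie in the same cell of $\mathcal P_l$. Applying Lemma A.2(a) to linear functionals gives $\|a_j-a_{j'}\|_1\le2B^{-l}$ and $\|Z_\tau(a_j-a_{j'})\|\le C\Gamma B^{-l}$. By (3), (4) and Grönwall's inequality,
$$
\|\bar y_j(\tau)-\bar y_{j'}(\tau)\|\le C\Gamma B^{-l}. \tag{6}
$$
In particular, $e_l(\bar z(t))\le C\Gamma B^{-l}$.

**Tame activations.** Fix a cell $S\in\mathcal P_l$ and an index $j'\in S$. Let $x_j$ be one coordinate of $a_j+\bar b_j$, and let $v_j=g(\bar z_j)$. Then
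$$
x_jv_j=x_{j'}v_j+(x_j-x_{j'})v_{j'}+(x_j-x_{j'})(v_j-v_{j'}).
$$
By (6) and $\Gamma\le C$, it follows that $e_S(xv)\le C(e_S(g(\bar z))+e_S(\bar b)+\Gamma B^{-2l})$.

By Taylor expansion at $\bar z_{j'}$, the vector $\frac1NR\phi(\bar z_j)$ differs from an affine function of $\bar z_j$, with bounded linear part, by at most $C\|\bar z_j-\bar z_{j'}\|^2\le C\Gamma B^{-2l}$.

Since $B^{-2}\le\rho$, these two bounds and Lemma A.4 give
$$
e_l\big(F_\sigma(a,\bar y(\sigma))\big)\le C\Big(\Gamma\rho^l+\sum_{k\le l}\rho^{l-k}e_k(\bar y(\sigma))\Big).
$$
Let $E(\tau)=\sup_l(2\rho)^{-l}e_l(\bar y(\tau))$. The term $Z_\tau a_j$ is affine in $a_j$, so (3) implies $E(\tau)\le Ch\sum_{\sigma<\tau}(\Gamma+E(\sigma))$. Hence $e_l(\bar z(t))\le C\Gamma(14B^{-3/2})^l$.

**Choosing the subspace.** Let $\vartheta=B^{-1}$ if $s<1$, and $\vartheta=14B^{-3/2}$ otherwise. Choose $B=B(K,s)$ so large that $\vartheta\le n_B^{-s/K}$.

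The case $r\le K$ is trivial after enlarging $C$. Otherwise, take the largest $l$ with $(K+1)n_B^l\le r$. The vectors in $\mathbb R^m$ whose entries are affine in $a_j$ on each cell of $\mathcal P_l$ form a space of dimension at most $r$. Choose $U$ so that its range contains this space.

Right multiplication by $X$ preserves Frobenius norms. By (5), the left side of Theorem 3.3 is therefore at most
$$
\sqrt N\,e_l(\bar z(t))+C\epsilon\le C\vartheta^l(D(t)+\epsilon)+C\epsilon\le C\big(r^{-s/K}D(t)+\epsilon\big).\qquad\square
$$

## B Proof of the Lower Bound

### B.1 Notation

Let $\varsigma=0$ if $\phi$ is odd, and $\varsigma=-1$ otherwise. Define
$$
\psi(u)=\phi'(u)-\phi'(\varsigma u).
$$
This function is bounded and Lipschitz, vanishes at zero, and is not identically zero. It is odd when $\varsigma=-1$. Put $\iota=1$ if $\phi'$ is periodic, in which case so is $\psi$, and put $\iota=0$ otherwise. The coordinates of $a\in\mathbb R^K$ are $a^{(1)},\dots,a^{(K)}$.

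### B.2 Supporting Results

**Lemma B.1.** Let $\Omega\subset\mathbb R^K$ be a box, and let $Q\subset\mathbb R\setminus\{0\}$ be a compact set containing no period of $\psi$. Let $q:\Omega\to Q$ be Borel. For $\Theta=(\theta_0,\theta)\in\mathbb R^{K+1}$, set
$$
\Phi_\Theta(\xi)=\psi\big(q(\xi)(\theta_0+\langle\theta,\xi\rangle)\big).
$$
For each integer $n\ge1$ there is $c>0$ such that, for all large $L$ and all subspaces $V\subset L^2(\Omega)$ with $\dim V\le cL^{K-1/n}$,
$$
\int_{[-L,L]^{K+1}}\operatorname{dist}(\Phi_\Theta,V)^2\,d\Theta\ge cL^{K-1/n+\iota}.
$$

*Proof.* Write $g_\xi(u)=\psi(q(\xi)u)$ and $\nabla g(u)=g(u+1)-g(u)$. For $0\le k\le n$, let
$$
J_k(\xi)=\int_{|u|\le4^{-k}L}|\nabla^{kK}g_\xi(u)|^2\,du .
$$
A bounded function with a vanishing iterated difference is 1-periodic, because bounded polynomial sequences are constant. So no iterated difference of $\psi(q\,\cdot)$ vanishes identically when $q\in Q$. By compactness of $Q$, and by periodicity when $\iota=1$, we have $cL^\iota\le J_k(\xi)\le CL$ for large $L$.

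For each $\xi$, some $k\in\{1,\dots,n\}$ therefore satisfies $J_k/J_{k-1}\ge cL^{-1/n}$. Fix a $k$ for which this holds on a set $\Omega'$ of measure at least $|\Omega|/n$. Put $R=4^{-k}L$ and $w=\mathbf 1_{\Omega'}J_{k-1}^{-1/2}$, and define
$$
\gamma_\xi=w(\xi)\mathbf 1_{[-4R,4R]}\nabla^{(k-1)K}g_\xi,\qquad G_\Theta(\xi)=(\nabla^K\gamma_\xi)(\theta_0+\langle\theta,\xi\rangle).
$$
Then $\|\gamma_\xi\|_{L^2(\mathbb R)}\le1$ and $w^2\le CL^{-\iota}$.

Let $\Lambda\ge1$ bound $\|\xi\|_1$ on $\Omega$, and let $\mathcal B=\{|\theta_0|\le2R,\ \|\theta\|_\infty\le R/\Lambda\}$. For $\Theta\in\mathcal B$ and $R\ge K$, the truncation is inactive, so
$$
G_\Theta=w\sum_{i=0}^{kK}(-1)^{kK-i}\binom{kK}i\Phi_{(\theta_0+i,\theta)}. \tag{7}
$$
As $\theta_0$ ranges over $[-2R,2R]$, the argument $\theta_0+\langle\theta,\xi\rangle$ covers $[-R,R]$. Hence
$$
\int_{\mathcal B}\|G_\Theta\|^2d\Theta\ge(2R/\Lambda)^K\int_{\Omega'}J_k/J_{k-1}\ge cL^{K-1/n}.
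$$

For $f\in L^2(\Omega)$, apply Plancherel's theorem first in $\theta_0$ and then in $\theta$. Since $|e^{\mathrm i\omega}-1|^2\le2|\omega|$,
$$
\int_{\mathbb R^{K+1}}|\langle f,G_\Theta\rangle|^2d\Theta=(2\pi)^{K-1}\int_\Omega f(\xi)^2\int_{\mathbb R}\frac{|e^{\mathrm i\omega}-1|^{2K}}{|\omega|^K}|\widehat\gamma_\xi(\omega)|^2\,d\omega\,d\xi\le(4\pi)^K\|f\|^2. \tag{8}
$$
Summing (8) over an orthonormal basis of the space $wV$ gives
$$
\int_{\mathcal B}\operatorname{dist}(G_\Theta,wV)^2d\Theta\ge cL^{K-1/n}-(4\pi)^K\dim V .
$$
For large $L$, all shifts in (7) stay in $[-L,L]^{K+1}$. By (7) and the bound on $w$, the left side is thus at most $CL^{-\iota}\int_{[-L,L]^{K+1}}\operatorname{dist}(\Phi_\Theta,V)^2d\Theta$. $\square$

The network has no bias, so the offset $\theta_0$ must come from a learned feature. The next two lemmas supply one.

**Lemma B.2.** There are $\zeta,\zeta'\in\mathbb R$ and $\mathcal I=[u_*,1]$, with $0<u_*<1$, such that $\psi(\zeta u)\ne0$ on $\mathcal I$ and $\varrho(u)=\psi(\zeta'u)/\psi(\zeta u)$ is nonconstant on $\mathcal I$.

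*Proof.* Choose $\zeta$ with $\psi(\zeta)\ne0$, and take $u_*$ close to one. Suppose that $\varrho(u_*)=\varrho(1)$ for every $\zeta'$. Then $\psi(u_*x)=\ell\,\psi(x)$ for all $x$, where $\ell=\psi(u_*\zeta)/\psi(\zeta)\ne0$. Hence $\psi(u_*^k\zeta)=\ell^k\psi(\zeta)$ for all $k\in\mathbb Z$. Boundedness forces $|\ell|=1$, which contradicts $\psi(x)\to0$ as $x\to0$. $\square$

Set $\zeta_1=\zeta'$, and set $\zeta_k=\zeta$ for the other $k\in\{0,\dots,K\}$. For $c_2>0$, define $v(a)\in\mathbb R^{K+1}$ and $\Psi_\Theta\in L^2([-1,1]^K)$ by
$$
v_k(a)=c_2\,a^{(\max\{k,1\})}\psi(\zeta_ka^{(1)}),\qquad\Psi_\Theta(a)=a^{(1)}\psi(\langle\Theta,v(a)\rangle).
$$
The cube carries the uniform probability measure.

**Lemma B.3.** Fix a sufficiently small $c_2>0$ and an integer $n\ge1$. For all large $L$, there are finitely many points $\Theta_1,\dots,\Theta_{n_3}\in[-L,L]^{K+1}$ such that every subspace $V$ with $\dim V\le cL^{K-1/n}$ satisfies
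$$
\frac1{n_3}\sum_{p=1}^{n_3}\operatorname{dist}(\Psi_{\Theta_p},V)^2\ge cL^{-1-1/n+\iota}.
$$

*Proof.* On $\mathcal I\times[-1,1]^{K-1}$, the map
$$
\Xi(a)=\frac{(v_1(a),\dots,v_K(a))}{v_0(a)}=\Big(\varrho(a^{(1)}),\frac{a^{(2)}}{a^{(1)}},\dots,\frac{a^{(K)}}{a^{(1)}}\Big)
$$
is Lipschitz. On the box $\Omega=\varrho(\mathcal I)\times[-1,1]^{K-1}$, it has the Borel right inverse $A(\xi)=u(\xi_1)(1,\xi_2,\dots,\xi_K)$, where $u(\xi_1)=\min\{u\in\mathcal I:\varrho(u)=\xi_1\}$. Lipschitz maps expand volume by a bounded factor, and $A^{-1}(E)\subset\Xi(E)$ for subsets $E$ of the domain of $\Xi$. Therefore $\|f\circ A\|_{L^2(\Omega)}\le C\|f\|$.

Put $q=v_0\circ A$. The periods of $\psi$ form a discrete set, so Lemma B.1 applies to $q$ when $c_2$ is small. The bounded linear map $f\mapsto(f\circ A)/A^{(1)}$ sends $\Psi_\Theta$ to $\Phi_\Theta$. Applying Lemma B.1 to the image of $V$ proves the claim with the average taken over the whole cube $[-L,L]^{K+1}$.

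The map $\Theta\mapsto\Psi_\Theta$ is uniformly continuous. We may therefore replace this average by one over a fine grid, simultaneously for all $V$. $\square$

### B.3 Proof of Theorem 3.4

**Normalization.** Multiply the inputs by $\sqrt N$ and divide the first-layer weights by $\sqrt N$. We describe the dataset by samples $(x,y)$ with rational weights $\pi$ that sum to one, realized by repetition. Whitening becomes $\sum\pi\,xx^\top=I$, and (1) becomes
$$
w_j\leftarrow w_j+h\sum\pi\,\langle a_j,y-f(x)\rangle\,\phi'(\langle w_j,x\rangle)\,x,\qquad f(x)=\frac\alpha m\sum_ja_j\phi(\langle w_j,x\rangle). \tag{9}
$$
Take $h=K^{-1}\min\{T/6,\,1/(2\mu+\beta^2)\}$. If $\alpha\le1$ and the residuals at times $0,1,2$ are bounded by $M=2$, then the run has horizon $T$ and $\eta\gamma_L\le1$. Each rescaled neuron then moves by at most $\beta T$. In the original scale, this says $D(3)\le\beta T\sqrt N$.

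We first analyze the run from $W_1(0)=0$.

**A four-sample relay.** For orthogonal vectors $x,e$ and a label $y$, the *relay* $(x,e,y;\pi)$ consists of the samples
$$
(x+e,\,y),\quad(x-e,\,-y),\quad(\varsigma x+e,\,-y),\quad(\varsigma x-e,\,y),
$$
each with weight $\pi$. Its second moment is $\pi(2(1+\varsigma^2)xx^\top+4ee^\top)$, and it contributes nothing to $YX^\top$.

Suppose that every neuron is orthogonal to $e$. Then $f(x\pm e)=f(x)$ and $f(\varsigma x\pm e)=f(\varsigma x)$, so the relay's contribution to (9) is
$$
2h\pi\,\langle a_j,y\rangle\,\psi(\langle w_j,x\rangle)\,e\ +\ \text{a multiple of }x. \tag{10}
$$
If every neuron is also orthogonal to $x$, the contribution is zero.

**The dataset.** Let $L$ be a large integer, and take the points $\Theta_p$ of Lemma B.3. Write $\mathbb R^d=E_1\oplus E_2\oplus E_3$ as an orthogonal sum, with orthonormal bases $(\mathbf u_k)_{k=1}^K$, $(\mathbf v_k)_{k=0}^K$ and $(\mathbf o_p)_{p=1}^{n_3}$. Identify $E_2$ with $\mathbb R^{K+1}$. Put $c_1=h\phi'(0)/(4K)$ and $\pi_3=1/(32(K+1)L^2)$. Include the following groups.

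1. The samples $(\mathbf u_k,e_k)$, each with weight $1/(4K)$, for $1\le k\le K$.
2. The relays $\big((\zeta_k/c_1)\mathbf u_1,\ \mathbf v_k,\ e_{\max\{k,1\}};\ \pi_2\big)$, for $0\le k\le K$.
3. The relays $\big(\Theta_p,\ \sqrt{n_3/(4\pi_3)}\,\mathbf o_p,\ e_1;\ \pi_3/n_3\big)$, for $1\le p\le n_3$.

Here $\pi_2$ is a small rational number, fixed before $L$. We choose it so that group 2 has total weight at most $1/8$ and second moment at most $I/2$, and so that Lemma B.3 applies with $c_2=2h\pi_2$.

These groups have total weight at most $1/2$. Their second moment is block diagonal. It is at most $I$ on $E_1$ and on $E_2$, and equal to $I$ on $E_3$. Add $2K+1$ samples with label zero, sharing the remaining weight equally, along eigenvectors of the two deficits. Choose their lengths to complete the second moment to $I$. Each lies in $E_1$ or $E_2$ and has norm at most $\sqrt{2(2K+1)}$. Only group 1 contributes to $YX^\top$, which therefore has rank $K$.

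**Three steps.** In the first step, only group 1 contributes, so $w_j(1)=c_1\sum_ka_j^{(k)}\mathbf u_k$.

In the second step, group 3 and the added samples in $E_2$ contribute nothing. By (10), the $E_2$ component of $w_j(2)$ is exactly $v(a_j)$, and its $E_3$ component is zero.

Only group 3 has inputs with an $E_3$ component. Applying (10) in the third step gives the exact formula
$$
\langle w_j(3),\mathbf o_p\rangle=h\sqrt{\pi_3/n_3}\ \Psi_{\Theta_p}(a_j), \tag{11}
$$
which does not depend on $\alpha$.

**Residuals.** We choose $\alpha$ so that all outputs at times $0,1,2$ are at most $1/2$ in absolute value. Inductively, the neurons have norm at most $\beta T$ at these times, and they have no $E_3$ component. The outputs are therefore at most $C\alpha L$ on group 3 and at most $C\alpha$ elsewhere. So $\alpha=c/L$ always suffices.

If $\phi$ is bounded, all outputs are at most $\alpha\sup|\phi|$. If $\phi$ is not odd, then $\psi$ is odd and $v$ is even. In that case the outputs on group 3 vanish at times $0$ and $1$, and at time $2$ they converge almost surely to
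$$
\alpha\,\mathbb E\big[a\,\phi(\pm\langle\Theta_p,v(a)\rangle)\big]=0 .
$$
In both cases, an $\alpha$ independent of $L$ suffices for large $m$.

**Rank.** Let $O$ be the $m\times n_3$ submatrix of the update given by (11). By the strong law of large numbers, $O^\top O/m$ converges almost surely to the Gram matrix of the functions $h\sqrt{\pi_3/n_3}\,\Psi_{\Theta_p}$. The sum of the eigenvalues of this Gram matrix beyond the $r$ largest is
$$
h^2\pi_3\min_{\dim V\le r}\frac1{n_3}\sum_p\operatorname{dist}(\Psi_{\Theta_p},V)^2 .
$$
Deleting columns cannot increase the best rank-$r$ error. In the original scale, Lemma B.3 therefore gives, for all large $m$,
$$
\operatorname{err}_r(3)^2\ge cN\,L^{-3-1/n+\iota}\qquad\text{whenever }r\le cL^{K-1/n}.
$$
Since $s>(3-\iota)/2$, we can choose $n$ with
$$
\frac{3+1/n-\iota}{2(K-1/n)}<\frac sK,\qquad n\ge2 .
$$
Taking the least admissible integer $L$ gives $\operatorname{err}_r(3)\ge c\,r^{-s/K}\sqrt N$.

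**Nonzero initialization.** Let $\delta_\tau$ be the root-mean-square distance between the rescaled neurons of the actual run and those of the run from zero. Since $d\le N$ and $\epsilon\le1$, we have $\delta_0=\epsilon\sqrt{d/(mN)}\le m^{-1/2}$.

By (9), the outputs of the two runs differ by at most $C'\delta_\tau$, and $\delta_{\tau+1}\le C'\delta_\tau$ for $\tau\le2$. Here $C'$ depends on the dataset but not on $m$. Thus $\delta_0,\dots,\delta_3\to0$ as $m\to\infty$, uniformly over initializations. The residual bound $M=2$ and the lower bound, with a smaller $c$, therefore hold for all large $m$. $\square$
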